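# Beyond ReFACTor: Sharp Limits for Column Scores in Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

ReFACTor estimates a column-sparse, low-rank matrix by scoring each column of the noisy data $Y$ and keeping the $t$ best. We determine how much can be gained by changing the score. We allow any function of the column and of the Gram matrix $YY^\top$, with no limit on computation. For a rank-one signal in Gaussian noise, we prove lower bounds for this whole class and match them, including the leading constants.

Above the BBP phase transition, ReFACTor already has the optimal threshold for finding all the active columns. At the transition, the best score can handle order $(n/\log n)^{2/3}$ active columns out of $n$, and below it order $(n/\log n)^{1/2}$. In both cases a resolvent score, which costs one SVD, attains the limit, while ReFACTor and the column norm do not. A single formula covers these two cases and the entire critical window.

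## 1 Introduction

Many procedures for denoising a data matrix begin by discarding most of its columns. Suppose we observe an $m$-by-$n$ matrix $Y=X+Z/\sqrt n$, where $Z$ is noise and $X$ is a low-rank matrix with only $t$ nonzero, or *active*, columns. Write $[Y]_j$ for the $j$-th column of $Y$ and $Y=\sum_i y_i\mathbf u_i\mathbf v_i^\top$ for its SVD.

Johnstone and Lu (JL) [2] rank the columns by their norms. The ReFACTor algorithm of Gavish, Schweiger, Rahmani and Halperin [1] ranks them by their inner products with the rank-$r$ truncated SVD (TSVD), and keeps only the top $t$ columns of the TSVD. As observed in [1], the two statistics are
$$T^{JL}_j=\sum_{i}y_i^2(v_i)_j^2,\qquad T^{RF}_j=\sum_{i\le r}y_i^2(v_i)_j^2 .$$

The argument for ReFACTor is that the omitted terms are noise. For $r=1$, the proof of Theorem 1 in [1] shows that ReFACTor finds every active column, and hence improves on the TSVD, under two conditions. The signal singular value $x$ must exceed $\sqrt{1+2\sqrt\beta}$, where $\beta=m/n$. Each active column must also hold more than a fraction $64\log n/n$ of the signal energy. In the simulations of [1], however, JL overtakes ReFACTor near the BBP transition [3, 4], which in this model is at $x=\beta^{1/4}$. We ask which statistic is best and how far it can go.

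**Column scores.** A *column score* is a statistic
$$T_j=F\big([Y]_j,\;YY^\top\big),$$
with the same measurable function $F$ for all $j$. The Gram matrix determines the $y_i$ and the $\pm\mathbf u_i$, and $(v_i)_j=\langle\mathbf u_i,[Y]_j\rangle/y_i$. So the class contains every reweighting of the sums above. It also contains the selection rules of all the variants in [1], leverage and ridge leverage scores [10], and arbitrary nonlinear combinations of these.

**Relation to work on sparse PCA.** The JL statistic works up to $t\asymp\sqrt{n/\log n}$ and no further [5]. Covariance thresholding reaches $t\asymp\sqrt n$ below the transition [6, 7], and its phase transition is known exactly [8]. It uses inner products between pairs of columns, so it is not a column score. Lower bounds against all efficient algorithms rest on hardness assumptions [9]. Ours are unconditional, and restrict what each score may look at.

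Scores that interpolate between the norm and the leading component were proposed for outlier detection in [11], with exponential weights. When the left singular vector of $X$ is known, the problem becomes variable selection in a Gaussian sequence, whose sharp thresholds are given in [19]. We know of no earlier sharp bound for the class of column scores.

**Motivation: logarithmic accuracy at the transition.** A column is selected on the strength of a log-likelihood ratio of order $\log n$. Replica-symmetric formulas [12, 13] suggest its value, but they control log-likelihoods only to within $o(n)$. Finer results exist at fixed noncritical parameters, for likelihood ratios [14] and for the related spherical spin glass in a weak field [15]. Near the transition, the estimates of [16] lose a factor $n^\epsilon$, whereas our critical threshold is decided within logarithmic factors of the Tracy–Widom scale. We therefore prove the necessary estimates directly.

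**The algorithm.** Assume rank one, with $x$ and $t$ known.

1. Compute the SVD of $Y$ and set $\zeta=(1+x^2)(1+\beta/x^2+1/t)$.
2. Compute the *resolvent scores*
$$T_j^\zeta=\sum_i\frac{y_i^2}{\zeta-y_i^2}\,(v_i)_j^2 .$$
3. Keep the $t$ columns of $Y$ with the largest scores and zero the others. Return the rank-one TSVD of the result, multiplied by $x^2/(x^2+\beta)$.

Apart from the multiplier, the last step is that of ReFACTor\* in [1].

**Synopsis.** Suppose the active columns have equal norms. The table gives, to leading order, the largest $t$ that any column score can handle.

| Signal | Task | Largest $t$ | Attained by |
|---|---|---|---|
| $x>\beta^{1/4}$ | find all active columns | $\dfrac{x^4-\beta}{8(x^2+\beta)}\cdot\dfrac n{\log n}$ | $T^{RF}$ |
| $x=\beta^{1/4}$ | find almost all | $\Big(\dfrac{\sqrt\beta}{1+\sqrt\beta}\Big)^{1/3}\Big(\dfrac n{\log n}\Big)^{2/3}$ | $T^\zeta$ |
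| $x<\beta^{1/4}$ | find almost all | $\dfrac{x^2}{\sqrt{2(\beta-x^4)}}\Big(\dfrac n{\log n}\Big)^{1/2}$ | $T^\zeta$ |

In the last two rows, just beyond the stated value, every score finds only a vanishing fraction of the active columns.

## 2 Setup and notation

As in the theorems of [1], the model is
$$Y=X+Z/\sqrt n,\qquad X=x\,\mathbf a\mathbf b^\top,\qquad Z_{ij}\overset{\text{iid}}\sim\mathcal N(0,1).\tag{1}$$
We let $n\to\infty$. Both $x$ and $\beta=m/n$ may vary with $n$, within a fixed compact subset of $(0,\infty)$.

The unit vector $\mathbf b$ has exactly $t$ nonzero entries. It is *flat* if these all equal $\pm1/\sqrt t$. The vector $\mathbf a$ is uniform on the unit sphere and independent of $Z$. For rotation-invariant scores, including $T^{JL}$, $T^{RF}$ and $T^\zeta$, the results hold equally for each fixed $\mathbf a$.

The function $F$ may depend on $m,n,x,t$. Columns are ordered by decreasing score, with ties broken by independent uniform labels, and the first $t$ are *kept*.

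"With high probability" means with probability tending to one, which is weaker than the convention in [1]. Positive constants $c,C$ may change from line to line, and $\epsilon\in(0,1)$ is fixed. We write $W=YY^\top$, $\mathbf u=\mathbf u_1$ and $\mathbf v=\mathbf v_1$.

Put $\Delta=x^4-\beta$ and $D=x^2(x^2+\beta)$, and define
$$q(s)=\frac{\Delta+\sqrt{\Delta^2+4Ds}}{2D},\qquad I(h)=\frac n2\int_0^hq(s)\,ds.\tag{2}$$
Thus $q(s)$ is the larger root of $Dq^2=\Delta q+s$. We will see that $I(h)$ measures the evidence available to a score about a column of energy $\|[X]_j\|^2=h$.

## 3 Merits of the resolvent statistic

After rescaling, $T^\zeta$ tends to $T^{JL}$ as $\zeta\to\infty$ and to $T^{RF}$ as $\zeta\downarrow y_1^2$. The two statistics compared in [1] are therefore the endpoints of one family.

Let $W_j=W-[Y]_j[Y]_j^\top$. If $\zeta>y_1^2$, the Sherman–Morrison formula gives
$$T^\zeta_j=[Y]_j^\top(\zeta-W)^{-1}[Y]_j=\frac{Q_j}{1-Q_j},\qquad Q_j=[Y]_j^\top(\zeta-W_j)^{-1}[Y]_j<1.\tag{3}$$
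So $T^\zeta$ ranks each column by a quadratic form whose matrix is built from the other columns. Informally, near the transition $\mathbf a$ is spread over many singular vectors at the top of the spectrum. The resolvent collects their contributions while giving little weight to the bulk.

## 4 Main results

**Theorem 1. No score finds a column that carries too little evidence.** *Assume $n^{1/3}\le t=o(n)$, and let $j$ be an active column with*
$$I(x^2b_j^2)\le(1-\epsilon)\log(n/t).$$
*Then the probability that column $j$ is kept tends to zero, uniformly over all column scores and all such $\mathbf b$ and $j$.*

Nothing is assumed about the distance from $x$ to the transition. The bound is attained in the same generality.

**Theorem 2. One SVD attains the bound.** *Let $\mathbf b$ be flat, with $t\to\infty$ and $t=o(n)$. Put $h=x^2/t$ and assume*
$$I(h)\ge(1+\epsilon)\log(n/t).$$
*For a sufficiently large constant $K$, use $T^\zeta$ if $\Delta\le K\sqrt h$ and $T^{RF}$ otherwise. Then $(1-o_P(1))t$ of the kept columns are active.*

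**Corollary 1. Sharp thresholds at and below the transition.** *Let $\mathbf b$ be flat, with $t\to\infty$ and $t=o(n)$. Suppose that $\Delta=0$, or that $\Delta$ is negative and bounded away from zero. Let $t_*$ be the corresponding entry of the table in Section 1.*

*(a) If $t\ge(1+\epsilon)t_*$, every score keeps $o_P(t)$ active columns. Every estimate $\hat X$ supported on the kept columns has $\|\hat X-X\|_F^2\ge x^2-o_P(1)$.*

*(b) If $t\le(1-\epsilon)t_*$, the algorithm of Section 1 keeps $(1-o_P(1))t$ active columns, and its loss is $x^2\beta/(x^2+\beta)+o_P(1)$.*

The loss in (a) is that of the zero matrix. The loss in (b) is that of the best multiple of $Y\mathbf b\mathbf b^\top$, an estimate that requires knowing $\mathbf b$.

Strictly above the transition, Theorem 2 applies to every growing $t=o(n)$. The remaining question there is exact recovery, on which Theorem 1 of [1] rests.

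**Theorem 3. Above the transition, ReFACTor is optimal for exact recovery.** *Assume that $\Delta$ is positive and bounded away from zero, and let*
$$C_*=\frac{8(x^2+\beta)}{x^4-\beta}.$$

*(a) If $b_j^2\ge(1+\epsilon)C_*\log n/n$ for every active $j$, then with high probability ReFACTor keeps exactly the active columns. Its loss is then at most that of the TSVD.*

*(b) If $\mathbf b$ is flat, $t\le n/2$ and $1/t\le(1-\epsilon)C_*\log n/n$, then every column score misses an active column with high probability.*

In the range of $x$ treated in [1] we have $C_*<8$. At and below the transition, neither of the earlier statistics is optimal.

**Proposition 1. Both endpoints fall short.** *Let $\Delta\le0$, and let $\mathbf b$ be flat with $t\le n^{0.9}$. Then $T^{JL}$ keeps $o_P(t)$ active columns if*
$$t\ge(1+\epsilon)\frac{x^2}{\sqrt{2\beta}}\Big(\frac n{\log n}\Big)^{1/2},$$
*and $T^{RF}$ keeps $o_P(t)$ active columns if $t\log n\gg n^{1/3}/(|\Delta|+n^{-1/3})$.*

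Below the transition, the resolvent score thus gains a factor $(1-x^4/\beta)^{-1/2}$ over JL and a power of $n$ over ReFACTor. At the transition it gains factors of order at least $(n/\log n)^{1/6}$ and $(\log n)^{1/3}$, respectively.

## 5 Proof setup and useful lemmas

We use three published results. Here $\mathbf z$ is a standard Gaussian vector and $\lambda_+=(1+\sqrt\beta)^2$.

* **(F1)** [20] The largest eigenvalue of $ZZ^\top/n$ is $\lambda_++O_P(n^{-2/3})$.
* **(F2)** [21] If $\mathbf w$ is square-integrable and independent of $\mathbf z$, the Kullback–Leibler divergence of the law of $\nu\mathbf w+\mathbf z$ from that of $\mathbf z$ is $\frac12\int_0^{\nu^2}\mathbb E\|\mathbb E[\mathbf w\mid\sqrt s\,\mathbf w+\mathbf z]\|^2ds$.
* **(F3)** [22] If $Q_0$ is a standard Gaussian law, the Wasserstein-1 distance satisfies $d_W(Q,Q_0)\le\sqrt{2\,\mathrm{KL}(Q\|Q_0)}$ for every law $Q$.

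**One extra column.** An *extra column of energy $h$* is a vector $\mathbf g=\sqrt{nh}\,\mathbf a+\mathbf z$ with fresh noise $\mathbf z$. Let $P_h$ be the law of $(Y,\mathbf g)$ when $\mathbf b$ is uniform on the sphere. The law of $(\mathbf a,W,\mathbf g)$ does not depend on $\mathbf b$, so conclusions about functions of $(W,\mathbf g)$ hold for every $\mathbf b$. Tests may use independent randomness.

Suppose we delete a set $J$ of columns and multiply the remaining $n'$ columns by $\sqrt{n/n'}$. The result is an instance of (1) with
$$\beta'=\beta\,\frac n{n'},\qquad x'^2=x^2\Big(1-\sum_{j\in J}b_j^2\Big)\frac n{n'}.\tag{4}$$
For $j\in J$, the vector $\sqrt n[Y]_j$ is an extra column for that instance, of energy $x^2b_j^2n/n'$.

**The right singular vector.** The law of $Y$ is invariant under right rotations that fix $\mathbf b$. Hence the part of $\mathbf v$ orthogonal to $\mathbf b$ has a uniform direction, as in [1, Lemma 1]. Represent this direction by projecting a standard Gaussian vector $\boldsymbol\xi\in\mathbb R^n$. Then
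$$\mathbf v\propto\boldsymbol\xi+\tau\mathbf b,\qquad\tau=(1+o_P(1))\frac{\sqrt n\,\langle\mathbf v,\mathbf b\rangle}{\sqrt{1-\langle\mathbf v,\mathbf b\rangle^2}}+O_P(1).\tag{5}$$

**Lemma 1. Elementary properties of $I$.** Let $h\le1$ and $\kappa=\Delta^2+h$.

(a) We have $nhq(h)/4\le I(h)\le nhq(h)/2$. Also $I(\gamma h)\le\max(\gamma,\gamma^2)I(h)$ for $\gamma>0$.

(b) We have $cnh^2\le I(h)\le Cnh\sqrt\kappa$. So $I(h)\to\infty$ implies $nh\to\infty$ and $n\kappa^{3/2}\to\infty$.

(c) If $\Delta\ge K\sqrt h$ with $K>0$, then $q(h)\le(1+D/K^2)q(0)$.

(d) Multiplying $n$ and $h$ by $1+o(1)$, and changing $x$ and $\beta$ by $o(\sqrt\kappa)$, multiplies $I(h)$ by $1+o(1)$.

For $\zeta>\lambda_+$, let $k=k(\zeta)$ be the solution in $(0,\sqrt\beta)$ of $k+\beta/k=\zeta-1-\beta$. Define
$$\phi(\zeta)=\zeta-(1+x^2)(1+k)=(1+k)(\beta/k-x^2),$$
$$\zeta_0=(1+x^2)(1+\beta/x^2)=\lambda_++(x^2-\sqrt\beta)^2/x^2.$$
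The next two lemmas hold at every scale larger than the Tracy–Widom scale. In both, $\kappa$ is any bounded sequence with $n\kappa^{3/2}\to\infty$, and $\zeta-\lambda_+\asymp\kappa$.

**Lemma 2. The resolvent of the noise.** Let $W_0=ZZ^\top/n$ and $k_n(\zeta)=\frac1n\operatorname{tr}W_0(\zeta-W_0)^{-1}$. Then
$$k_n(\zeta)=k(\zeta)+o_P(\sqrt\kappa),\qquad k_n'(\zeta)=k'(\zeta)+o_P(1/\sqrt\kappa).$$

**Lemma 3. The resolvent of the data.**

(a) If $\phi(\zeta)\ge c\sqrt\kappa$, then $y_1^2\le\zeta-c'\kappa$ with high probability for some $c'>0$, and
$$\mathbf a^\top(\zeta-W)^{-1}\mathbf a=\frac{1+o_P(1)}{\phi(\zeta)},\qquad\operatorname{tr}(\zeta-W)^{-2}=(1+o_P(1))\frac{n|k'|}{(1+k)^2}.$$

(b) If $n\Delta^3\to+\infty$, then $\langle\mathbf u,\mathbf a\rangle^2=(1+o_P(1))\,q(0)$, and $\tau^2=(1+o_P(1))\,nx^2q(0)$ in (5).

(c) If $\Delta\le0$, then $\tau^2=O_P\big(n^{1/3}/(|\Delta|+n^{-1/3})\big)$.

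For fixed $x$, part (b) is in [4]. See [16, 17] for near-critical overlaps in related models.

**Lemma 4. A quadratic form collects evidence $I(h)$.** Fix $K>0$ and $\theta\in(0,1)$. Assume $h\to0$, $I(h)\to\infty$ and $\Delta\le K\sqrt h$. Let
$$\kappa=\Delta^2+h,\qquad\eta=(1+x^{-2})h,\qquad\zeta=\zeta_0+\eta+o(\kappa).$$
If $y_1^2<\zeta-\theta\eta$, put
$$S=\tfrac12\mathbf g^\top A\mathbf g+\tfrac12\log\det(\mathrm{Id}-A),\qquad A=\theta\eta(\zeta-W)^{-1}.$$
Otherwise put $S=-\infty$. When $\mathbf g$ is independent pure noise, $\mathbb E[e^S\mid W]\le1$. Under $P_h$, we have $y_1^2\le\zeta-\theta\eta-c\kappa$ with high probability, and $S\ge(\theta-o_P(1))I(h)$.

We next show that no more evidence is available. Let $\tilde P_h$ be the analogue of $P_h$ with independent $\mathbf a\sim\mathcal N(0,\mathrm{Id}/m)$ and $\mathbf b\sim\mathcal N(0,\mathrm{Id}/n)$.

**Lemma 5. An upper bound on the divergence.** If $h\to0$ and $I(h)\to\infty$, then $\mathrm{KL}(\tilde P_h\|\tilde P_0)\le(1+o(1))I(h)$.

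**Lemma 6. No test collects more than $I(h)$.** Assume $h\to0$ and $I(h)\to\infty$. If a test rejects with probability at most $e^{-(1+\epsilon)I(h)}$ under $P_0$, then it rejects with probability $o(1)$ under $P_{h_1}$, for any $h_1\le h$.

The last lemma is needed only for exact recovery.

**Lemma 7. Half strength versus full strength.** Let $\Delta$ be positive and bounded away from zero, and let $\mu^2=O(\log n)$. We observe $W$, an extra column $\mathbf g_1$ of energy $h_1$ with $1/n\ll h_1\ll1$, and a further column $\mathbf g=\nu\mathbf a+\mathbf z$. If a test rejects with probability at most $n^{-\epsilon}e^{-\mu^2q(0)/8}$ when $\nu=\mu$, then it rejects with probability $o(1)$ when $\nu=\mu/2$.

## 6 Proofs

The lemmas are proved in the Supporting Information below. Write $L=\log(n/t)$.

**Proof of Theorem 1.** Choose $h$ with $I(h)=(1-\epsilon)L$, so that $x^2b_j^2\le h$. Put $\kappa=\Delta^2+h$. By Lemma 1(b), $h\to0$ and $n^{-1/3}=o(\sqrt\kappa)$.

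Fix a set $J$ of $\lfloor(n/t)^{1-\epsilon/2}\rfloor$ inactive columns. Let $\mathcal A$ be the event that column $j$ precedes all of them. If $j$ is kept, fewer than $t$ inactive columns precede it. Since the inactive columns are exchangeable,
$$\Pr\{j\text{ is kept}\}\le\Pr(\mathcal A)+\frac{|J|\,t}{n-t}=\Pr(\mathcal A)+o(1).$$

Now delete $J\cup\{j\}$. The event $\mathcal A$ is determined by the Gram matrix of the remaining columns, the extra column $\sqrt n[Y]_j$, and independent randomness, namely the columns in $J$ and the labels. It is therefore a test in the extra-column experiment. When the extra column is pure noise, it is exchangeable with the columns in $J$. The test then rejects with probability
$$\frac1{|J|+1}\le e^{-(1-\epsilon/2)L}.$$

By (4), the deletion changes $x$ and $\beta$ by $O(|J|/n+h)$. This is $o(\sqrt\kappa)$, because $|J|/n\le1/t\le n^{-1/3}$. By Lemma 1(d), the value of $I$ for the reduced instance, at energy $hn/n'$, is $(1-\epsilon+o(1))L$. Lemma 6 gives $\Pr(\mathcal A)\to0$.

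The argument applies to every sequence of choices of $F$, $\mathbf b$ and $j$, which gives uniformity. ∎

**Proof of Theorem 2.** It suffices to find a level exceeded by $(1-o_P(1))t$ active scores and by $o_P(t)$ inactive ones.

*The case $\Delta>K\sqrt h$.* Lemma 1(b) gives $n\Delta^3\to\infty$. By Lemmas 3(b) and 1(a,c),
$$\tau^2/t=(1+o_P(1))\,nhq(0)\ge(2+\epsilon)L$$
with high probability, provided $K$ is large. By (5), ReFACTor orders the columns by $|\xi_j+\tau b_j|$. The expected number of inactive columns above the level $\sqrt{(2+\epsilon/2)L}$ is at most $2ne^{-(1+\epsilon/4)L}=o(t)$. An active column falls below this level only if $|\xi_j|\ge c\sqrt L$, which happens for $o_P(t)$ of them.

*The case $\Delta\le K\sqrt h$.* The algorithm uses $\zeta=\zeta_0+\eta$. Deleting one active column changes $x^2$ by $O(h)$ and $\beta$ by $O(1/n)$. Since $\partial\zeta_0/\partial(x^2)=\Delta/x^4$, it changes $\zeta_0$ by
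$$O(|\Delta|h+h^2+1/n)=o(\kappa).$$
So Lemma 4 applies to the reduced instance at the point $\zeta n/(n-1)$. Choose $\theta$ with $\theta(1+\epsilon)=1+3\epsilon/4$.

For every $j$, active or not, compute the resulting statistic from $W_j$ and $\sqrt n[Y]_j$. When finite, it equals
$$S_j=\tfrac12n\theta\tilde\eta\,Q_j-\tfrac12\operatorname{tr}f(W_j),\qquad f(\lambda)=-\log\Big(1-\frac{\theta\tilde\eta}{\zeta-\lambda}\Big),$$
where $\tilde\eta=(1+o(1))\eta$ does not depend on $j$.

By Lemmas 4 and 1(d), all but $o_P(t)$ active columns have $S_j\ge(1+\epsilon/2)L$. For inactive columns $\mathbb Ee^{S_j}\le1$. By Markov's inequality, only $o_P(t)$ of them have $S_j\ge(1+\epsilon/4)L$.

Lemma 4 applied to $Y$ itself gives $y_1^2\le\zeta-\theta\tilde\eta-c\kappa$ with high probability. On this event, eigenvalue interlacing gives
$$0\le\operatorname{tr}f(W)-\operatorname{tr}f(W_j)\le f(y_1^2)\le C\qquad\text{for all }j.$$
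By (3), each $S_j$ is then within $C$ of one common increasing function of $T_j^\zeta$. Since $L\to\infty$, the required level exists. ∎

**Proof of Corollary 1.** If $\Delta$ is negative and bounded away from zero, then $I(h)\sim nh^2/(4|\Delta|)$. If $\Delta=0$, then $I(h)=nh^{3/2}/(3\sqrt D)$ with $D=\beta(1+\sqrt\beta)$. In these two cases $\log(n/t_*)$ is asymptotic to $\frac12\log n$ and $\frac13\log n$, respectively. Substituting $h=x^2/t_*$ gives $I(x^2/t_*)\sim\log(n/t_*)$.

Both $t^2\log(n/t)$ and $t^{3/2}\log(n/t)$ increase for $t<n/e$. Hence Theorems 1 and 2 apply, with a smaller $\epsilon$, and give the stated numbers of active columns. In (a), the discarded columns hold energy $x^2-o_P(1)$, which proves the loss bound.

For the loss in (b), let a subscript $\mathcal K$ denote restriction to a set of $t$ columns. There are $e^{o(n)}$ such sets. For each, the singular values of $Z_{\mathcal K}$ lie within $\sqrt t+s$ of $\sqrt m$, except with probability $2e^{-s^2/2}$ [23]. Also $\|Z_{\mathcal K}^\top\mathbf a\|\le\sqrt t+s$, except with probability $e^{-s^2/2}$. A union bound gives
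$$Y_{\mathcal K}^\top Y_{\mathcal K}=x^2\mathbf b_{\mathcal K}\mathbf b_{\mathcal K}^\top+\beta\,\mathrm{Id}+o_P(1)$$
in operator norm, uniformly in $\mathcal K$.

For the kept set, $\|\mathbf b_{\mathcal K}\|=1-o_P(1)$. The leading right singular vector in step 3 is therefore $\pm\mathbf b+o_P(1)$, and the TSVD in that step is $Y\mathbf b\mathbf b^\top+o_P(1)$ in Frobenius norm. The loss of $\gamma Y\mathbf b\mathbf b^\top$ is $(1-\gamma)^2x^2+\gamma^2\beta+o_P(1)$. Take $\gamma=x^2/(x^2+\beta)$. ∎

**Proof of Theorem 3.** Note that $x^2q(0)=8/C_*$.

(a) By Lemma 3(b), with high probability $|\tau b_j|>2\sqrt{2\log n}$ for every active $j$. Also $\max_j|\xi_j|\le\sqrt{2\log n}$ with high probability. By (5), all active columns then precede all inactive ones. Zeroing only inactive columns of the TSVD cannot increase its loss.

(b) Put $\mu^2=nx^2/t$, so that $\mu^2q(0)/8\le(1-\epsilon)\log n$. Replacing $(\mathbf a,\mathbf b)$ by $(-\mathbf a,-\mathbf b)$ if needed, assume that at least $t/2$ entries of $\mathbf b$ are positive.

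Pick $j_0$ with $b_{j_0}>0$ and an inactive column $j_1$. Replace these two columns by
$$\tfrac12[Y]_{j_0}+\tfrac{\sqrt3}2[Y]_{j_1}\qquad\text{and}\qquad\tfrac{\sqrt3}2[Y]_{j_0}-\tfrac12[Y]_{j_1}.$$
This orthogonal transformation gives another instance of (1). It leaves $W$ unchanged, and hence also the scores of all the other columns. Call the first new column the *probe*. After multiplication by $\sqrt n$, its mean is $\mu\mathbf a/2$.

*Some inactive column precedes the probe.* Let $J$ consist of $\lfloor n/\log n\rfloor$ unchanged inactive columns. Deleting $J$ and the probe changes $x$ and $\beta$ by $o(1)$. As in the proof of Theorem 1, the event that the probe precedes all of $J$ is a test, with null probability $n^{-1+o(1)}$. Define $h$ by $n'hq(0)/2=(1-\epsilon)\log n$. The probe has energy at most $h$, and $I(h)\sim(1-\epsilon)\log n$ for the reduced instance. By Lemma 6 the event has probability $o(1)$.

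*The probe precedes some active column.* Now let $J$ consist of $\lfloor t/\log n\rfloor$ unchanged columns with $b_j>0$. Since $t\ge cn/\log n$, we have $|J|=n^{1-o(1)}$. Deleting $J$ and the probe again changes $x$ and $\beta$ by $o(1)$. After an orthogonal transformation, the columns in $J$ amount to one extra column of energy $h_1\asymp1/\log n$ and independent noise.

If the probe had mean $\mu\mathbf a$, it would be exchangeable with the columns in $J$. It would then come after all of them with probability $1/(|J|+1)=n^{-1+o(1)}$. By Lemma 7, with $\epsilon/2$ in place of $\epsilon$, the actual probability of this event is $o(1)$.

So with high probability some inactive column of the original matrix precedes some active one. ∎

**Proof of Proposition 1.** Here $L\asymp\log n$. It suffices to find a level exceeded by more than $t$ inactive scores and by $o_P(t)$ active ones.

For JL, consider $(nT^{JL}_j-m)/\sqrt{2m}$. For an active column it equals $nx^2/(t\sqrt{2m})+O_P(1)$. By assumption the first term is at most $\sqrt{(2-2\delta)L}$ for some $\delta\in(0,1)$. For inactive columns these variables are independent standardized chi-squares. By the moderate deviation estimate for such variables, each exceeds $\sqrt{(2-\delta)L}$ with probability $e^{-(1-\delta/2+o(1))L}\gg t/n$. This level works.

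For ReFACTor, Lemma 3(c) gives $\tau^2/t=o_P(L)$. The level $\sqrt L$ then works for $|\xi_j+\tau b_j|$. ∎

## 7 Conclusion

The argument in [1] that the trailing singular vectors contribute only noise is correct above the BBP transition, in a strong sense: no function of a column and the Gram matrix has a better threshold for exact recovery. At and below the transition the argument fails. There, resolvent weights give the best possible column score.

Our results are for rank one and Gaussian noise, with $x$ and $t$ known, and they are asymptotic. We have not determined the constant for exact recovery at or below the transition. The lower bounds do not apply to procedures that compare pairs of columns or that rescore after a first selection. Any further improvement in the thresholds has to use information beyond a column and the Gram matrix.

## References

1. M. Gavish, R. Schweiger, E. Rahmani, E. Halperin. ReFACTor: practical low-rank matrix estimation under column-sparsity. arXiv:1705.07654, 2017.
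2. I. Johnstone, A. Lu. On consistency and sparsity for principal components analysis in high dimensions. *JASA*, 2009.
3. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
4. F. Benaych-Georges, R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
5. A. Amini, M. Wainwright. High-dimensional analysis of semidefinite relaxations for sparse principal components. *Ann. Statist.*, 2009.
6. R. Krauthgamer, B. Nadler, D. Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.*, 2015.
7. Y. Deshpande, A. Montanari. Sparse PCA via covariance thresholding. *JMLR*, 2016.
8. M. Feldman, T. Misiakiewicz, E. Romanov. Sparse PCA: phase transitions in the critical regime. arXiv:2412.21038.
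9. Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
10. A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
11. Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
12. T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.
13. L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
14. A. El Alaoui, M. Jordan. Detection limits in the high-dimensional spiked rectangular model. arXiv:1802.07309.
15. J. Baik, E. Collins-Woodfin, P. Le Doussal, H. Wu. Spherical spin glass model with external field. *J. Stat. Phys.*, 2021.
16. A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields*, 2016.
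17. Z. Bao, D. Wang. Eigenvector distribution in the critical regime of BBP transition. *Probab. Theory Related Fields*, 2022.
18. P. Bourgade, K. Mody, M. Pain. Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.*, 2022.
19. C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 2018.
20. I. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.*, 2001.
21. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.
22. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
23. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## Supporting Information: proofs of the lemmas

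Write $r_s=\sqrt{\Delta^2+4Ds}$. Then $q'(s)=1/r_s$ and $q(s)=2s/(r_s-\Delta)$ for $s>0$.

**Proof of Lemma 1.** Part (a) holds because $q$ is nonnegative, increasing and concave. Part (b) follows from (a) and $ch\le q(h)\le C\sqrt\kappa$. Part (c) follows from $r_h\le\Delta+2Dh/\Delta$.

For (d), part (a) handles the changes in $n$ and $h$. Next, $\partial_\Delta\log q(s)=1/r_s$ and $|\partial_D\log q(s)|\le1/D$. For fixed $\gamma\in(0,1)$ we have $r_s\ge c\sqrt{\gamma\kappa}$ on $[\gamma h,h]$, so $q$ changes there by a factor $1+o(1)$. By (a), the interval $[0,\gamma h]$ contributes at most a fraction $\gamma$ of the integral. Let $\gamma\to0$. ∎

**Proof of Lemma 2.** From the definition of $k$,
$$(\beta/k-k)^2=(\zeta-\lambda_+)(\zeta-\lambda_++4\sqrt\beta)\asymp\kappa,\qquad k'=-\frac k{\beta/k-k},\qquad k''=O(\kappa^{-3/2}).\tag{6}$$
We bound a second moment of the self-consistent equation, an approach used for β-ensembles in [18].

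Fix a small $\delta>0$. Put $w=\zeta+i\delta\kappa$ and $R=(w-W_0)^{-1}$. With $k_n=k_n(w)$, let
$$\Pi=k_n^2-(w-1-\beta)k_n+\beta,\qquad\Pi_1=2k_n-(w-1-\beta).$$
We have $k_n=n^{-2}\sum_{i,l}Z_{il}(RZ)_{il}$ and $\operatorname{tr}R=n(\beta+k_n)/w$. Differentiating in the entries of $Z$ gives
$$\sum_{i,l}\partial_{il}(RZ)_{il}=n(1+k_n)\operatorname{tr}R+\operatorname{tr}W_0R^2,\qquad\partial_{il}k_n=\frac{2w}{n^2}(R^2Z)_{il}.$$
Gaussian integration by parts in $\mathbb E[k_n\overline\Pi]$ therefore yields
$$\mathbb E|\Pi|^2=-\frac w{n^2}\,\mathbb E\big[\overline\Pi\operatorname{tr}W_0R^2\big]-\frac{2|w|^2}{n^3}\,\mathbb E\big[\overline{\Pi}_1\operatorname{tr}W_0R\overline R^2\big].$$

The two traces have modulus at most $n|\operatorname{Im}k_n|/(\delta\kappa)$ and $n|\operatorname{Im}k_n|/(\delta\kappa)^2$, respectively. Since $\Pi_1^2=4\Pi+O(\kappa)$, both $|\Pi_1|^2$ and $|\operatorname{Im}k_n|^2$ are at most $C(|\Pi|+\kappa)$. Put $U=(\mathbb E|\Pi|^2)^{1/2}/\kappa$, which is finite, and $\varrho=1/(n\kappa^{3/2})$. By Cauchy–Schwarz,
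$$U^2\le C_\delta\big(\varrho\,U\sqrt{U+1}+\varrho^2(U+1)\big).$$
As $\varrho\to0$, this forces $U\to0$. Hence $\Pi=o_P(\kappa)$.

Continue $k$ analytically to $w$. Then $\Pi=(k_n-k(w))(k_n-\beta/k(w))$. The quadratic formula gives
$$|k(w)-k(\zeta)|\le C\delta\sqrt\kappa,\qquad\operatorname{Im}\big(\beta/k(w)\big)\ge c\delta\sqrt\kappa.$$
Since $\operatorname{Im}k_n\le0$, the second factor of $\Pi$ has modulus at least $c\delta\sqrt\kappa$. So $k_n(w)=k(w)+o_P(\sqrt\kappa)$.

By (F1), all eigenvalues of $W_0$ are below $\zeta-\delta\kappa$ with high probability. Comparing term by term on this event,
$$|k_n(\zeta)-k_n(w)|\le\sqrt2\,|\operatorname{Im}k_n(w)|\le C\delta\sqrt\kappa+o_P(\sqrt\kappa).$$
Letting $\delta\to0$ proves the first claim.

By convexity, $k_n'(\zeta)$ lies between the difference quotients of $k_n$ taken toward $\zeta\pm\delta\kappa$. By the first claim and (6), both equal $k'(\zeta)+(O(\delta)+o_P(1))/\sqrt\kappa$. This proves the second claim. ∎

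**Proof of Lemma 3.** By rotation invariance, take $\mathbf a$ to be the first coordinate vector. Let $\mathbf p^\top$ be the first row of $Y$, and let $\tilde Z/\sqrt n$ be the remaining rows. Lemma 2 and (F1) apply to $\tilde W=\tilde Z\tilde Z^\top/n$, because the change of $1/n$ in $\beta$ is absorbed by their error terms.

For $\zeta$ above the spectrum of $\tilde W$, the Schur complement formula gives
$$\frac1{\mathbf a^\top(\zeta-W)^{-1}\mathbf a}=\phi_n(\zeta):=\zeta-\mathbf p^\top B\mathbf p,\qquad B=\zeta(\zeta-\tilde Z^\top\tilde Z/n)^{-1}.$$
On this range $\phi_n$ is increasing and concave, and $\phi_n(\zeta)>0$ exactly when $\zeta>y_1^2$.

We have $\|\mathbf p\|^2=1+x^2+O_P(n^{-1/2})$, and
$$\operatorname{tr}B=n(1+k_n),\qquad\operatorname{tr}B^2=n(1+k_n-\zeta k_n')=O_P(n/\sqrt\kappa).$$
The eigenbasis of $B$ is uniformly distributed and independent of $\mathbf p$. Given the eigenvalues, $\mathbf p^\top B\mathbf p/\|\mathbf p\|^2$ therefore has mean $1+k_n$ and variance at most $2\operatorname{tr}B^2/n^2=o_P(\kappa)$. Hence
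$$\phi_n(\zeta)=\phi(\zeta)+o_P(\sqrt\kappa).\tag{7}$$

(a) Since $\phi'=O(1/\sqrt\kappa)$, we have $\phi(\zeta-c'\kappa)\ge c\sqrt\kappa/2$ for small $c'$. Now (7) gives the bound on $y_1^2$ and the first formula.

By interlacing, $\operatorname{tr}(\zeta-W)^{-2}$ and $\operatorname{tr}(\zeta-\tilde W)^{-2}$ differ by at most $(\zeta-y_1^2)^{-2}=o_P(n/\sqrt\kappa)$. The latter trace is $-n$ times the derivative of $(\beta-1/n+k_n)/\zeta$. Lemma 2 and the identity $(\beta+k)/\zeta=k/(1+k)$ give the second formula.

(b) Take $\kappa=\Delta^2$. Then $k(\zeta_0)=\beta/x^2$, $\phi(\zeta_0)=0$ and $\phi'(\zeta_0)=D/\Delta$. Apply (7) at $\zeta_0\pm\delta\kappa$ for small $\delta$. It shows that $\phi_n$ has a zero at $\zeta_0+o_P(\kappa)$, and this zero is $y_1^2$.

Taking residues gives $\langle\mathbf u,\mathbf a\rangle^2=1/\phi_n'(y_1^2)$. Bounding the derivative of the concave function $\phi_n$ by difference quotients, as in Lemma 2, gives $\phi_n'(y_1^2)=(1+o_P(1))D/\Delta$. This is the first claim.

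The matrix $Y^\top/\sqrt\beta$ is an instance of (1) with $(x^2,\beta)$ replaced by $(x^2/\beta,1/\beta)$. Applying the first claim to it gives $\langle\mathbf v,\mathbf b\rangle^2=(1+o_P(1))\Delta/(x^4+x^2)$. Substitute this into (5).

(c) For $\Delta\le0$ we have $\phi(\zeta)\asymp\sqrt\kappa+|\Delta|$. Interlacing and (F1) give $y_1^2\ge\lambda_+-O_P(n^{-2/3})$. By (a),
$$\langle\mathbf u,\mathbf a\rangle^2\le(\zeta-y_1^2)\,\mathbf a^\top(\zeta-W)^{-1}\mathbf a=O_P\Big(\frac\kappa{\sqrt\kappa+|\Delta|}\Big).$$
This holds however slowly $\kappa n^{2/3}$ diverges, so the final bound also holds with $\kappa=n^{-2/3}$. Transpose and use (5). ∎

**Proof of Lemma 4.** For $0\preceq A\prec\mathrm{Id}$ we have $\mathbb Ee^{\mathbf z^\top A\mathbf z/2}=\det(\mathrm{Id}-A)^{-1/2}$. This proves the statement about pure noise.

By Lemma 1(b), $n\kappa^{3/2}\to\infty$. Let $h_0=(1-\theta)h$. For $s\in[h_0,h]$ put $\zeta_s=\zeta-(1+x^{-2})(h-s)$ and $k_s=k(\zeta_s)$. Then $\zeta_s-\lambda_+\asymp\kappa$, and
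$$x^2(\beta/k_s+k_s)=x^4+\beta+(1+x^2)s+o(\kappa).$$
Square this and subtract $4\beta x^4$. Using $2(x^4+\beta)(1+x^2)=4D+2(x^2-1)\Delta$ and $|\Delta|h+h^2=o(\kappa)$, we obtain
$$x^2(\beta/k_s-k_s)=r_s+o(\sqrt\kappa).$$
Adding and subtracting the last two displays gives
$$\beta/k_s-x^2=\frac{r_s-\Delta}{2x^2}+o(\sqrt\kappa),\qquad k_s=x^2-\frac{r_s+\Delta}{2x^2}+o(\sqrt\kappa).$$
Since $\Delta\le K\sqrt h$, we have $r_s-\Delta\asymp\sqrt\kappa$ and $r_s+\Delta=o(1)$. Therefore, uniformly in $s$,
$$\phi(\zeta_s)\sim\frac{(1+x^{-2})s}{q(s)}\asymp\sqrt\kappa,\qquad\frac{|k'(\zeta_s)|}{(1+k_s)^2}\sim\frac{q'(s)}{(1+x^{-2})^2}.$$

Apply Lemma 3(a). At $s=h_0$ it gives the bound on $y_1^2$. At $s=h$ it gives
$$\mathbf a^\top A\mathbf a=(1+o_P(1))\,\theta q(h).$$
Its trace formula holds uniformly in $s$, because the trace is monotone in $s$ and $\log q'(s)$ is uniformly Lipschitz in $s/h$ on this interval. Integrating by parts, first for each eigenvalue and then in $s$, we find
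$$\begin{aligned}-\log\det(\mathrm{Id}-A)-\operatorname{tr}A&=(1+x^{-2})^2\int_{h_0}^h(s-h_0)\operatorname{tr}(\zeta_s-W)^{-2}\,ds\\&=(1+o_P(1))\,n\int_{h_0}^h(s-h_0)q'(s)\,ds\\&=\theta nhq(h)-2I(h)+2I(h_0)+o_P(I(h)).\end{aligned}\tag{8}$$

Given $(Y,\mathbf a)$, the mean of $\mathbf g^\top A\mathbf g$ is $\operatorname{tr}A+nh\,\mathbf a^\top A\mathbf a$. The conditional mean of $S$ is thus $I(h)-I(h_0)+o_P(I(h))$. By Lemma 1(a), $I(h)-I(h_0)\ge\theta I(h)$.

The conditional variance of $S$ is $\frac12\operatorname{tr}A^2+nh\,\mathbf a^\top A^2\mathbf a$. The first term is at most the left side of (8), and $A^2\preceq A$. So the variance is $O_P(I(h))$, and Chebyshev's inequality finishes the proof. ∎

**Proof of Lemma 5.** Work under $\tilde P_s$ with $0\le s\le h$. Let $\hat{\mathbf a},\hat{\mathbf b}$ be the posterior means given $(Y,\mathbf g)$. Put
$$\rho=\langle\mathbf a,\hat{\mathbf a}\rangle,\qquad\psi=\langle\mathbf b,\hat{\mathbf b}\rangle,\qquad p=\mathbb E\rho=\mathbb E\|\hat{\mathbf a}\|^2,\qquad V=(\mathbb E\rho^2)^{1/2}.$$
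We use Gaussian integration by parts and the fact that the signal is exchangeable with a posterior sample, both standard in this setting [13, 14]. The resulting equation involves $V^2$ with a favorable sign, so no concentration of $\rho$ is needed.

The posterior density at $(\mathbf a',\mathbf b')$ is proportional to
$$\exp\big(nx\,\mathbf a'^\top Y\mathbf b'+\sqrt{ns}\,\langle\mathbf a',\mathbf g\rangle\big)$$
times a factor that does not involve the data. With $\mathbf b,Z,\mathbf z$ held fixed, the gradient of this exponent in $\mathbf a$ is $n(x^2\langle\mathbf b,\mathbf b'\rangle+s)\mathbf a'$. Integration by parts in $\mathbf a$ therefore gives
$$mp=n\,\mathbb E\big[(x^2\langle\mathbf b,\mathbf b'\rangle+s)\langle\mathbf a',\mathbf a'-\hat{\mathbf a}\rangle\big],$$
where $(\mathbf a',\mathbf b')$ is now a posterior sample. Exchange it with $(\mathbf a,\mathbf b)$, and argue in the same way for $\mathbf b$. This gives
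$$\beta p=\mathbb E\big[(x^2\psi+s)(\|\mathbf a\|^2-\rho)\big],\qquad\mathbb E\psi=x^2\,\mathbb E\big[\rho(\|\mathbf b\|^2-\psi)\big].\tag{9}$$

Given the data and one of the two factors, the other factor is Gaussian, with
$$\mathbb E[\mathbf b\mid\mathbf a,Y,\mathbf g]=\frac{xY^\top\mathbf a}{1+x^2\|\mathbf a\|^2},\qquad\mathbb E[\mathbf a\mid\mathbf b,Y,\mathbf g]=\frac{xY\mathbf b+\sqrt{s/n}\,\mathbf g}{\beta+s+x^2\|\mathbf b\|^2}.$$
Let $\bar\psi=\mathbb E[\psi\mid\mathbf a,Y,\mathbf g]$. The two formulas give, in turn,
$$(1+x^2\|\mathbf a\|^2)\bar\psi=x\,\mathbf a^\top Y\hat{\mathbf b}=\Big\langle\mathbf a,\;\mathbb E\big[(\beta+s+x^2\|\mathbf b\|^2)\mathbf a\mid Y,\mathbf g\big]-\sqrt{s/n}\,\mathbf g\Big\rangle.$$
The variables $\|\mathbf a\|^2-1$ and $\|\mathbf b\|^2-1$ are $O(n^{-1/2})$ in every fixed moment. By the Hölder and Jensen inequalities,
$$(1+x^2)\bar\psi=(\beta+s+x^2)\rho-s+\mathcal R,\qquad\mathbb E\mathcal R^2=O(1/n).\tag{10}$$

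Write $\approx$ for equality up to $O(V/\sqrt n+1/n)$. We may replace $\psi$ by $\bar\psi$ in $\mathbb E[\psi(\|\mathbf a\|^2-1)]$ and in $\mathbb E\rho\psi$. Since $\|\mathbf a\|^2-1$ has mean zero, (10) gives $\mathbb E[\psi(\|\mathbf a\|^2-1)]\approx0$. Equations (9) and (10) now yield
$$\begin{aligned}\beta p&\approx x^2\,\mathbb E\psi-x^2\,\mathbb E\rho\psi+s-sp,\\\mathbb E\psi&\approx x^2p-x^2\,\mathbb E\rho\psi,\\(1+x^2)\,\mathbb E\rho\psi&\approx(\beta+s+x^2)V^2-sp.\end{aligned}$$
Eliminating $\mathbb E\psi$ and $\mathbb E\rho\psi$,
$$(D+x^2s)V^2\approx\Delta p+s+(x^2-1)sp.$$

Fix $\gamma\in(0,1)$. Since $0\le p\le V$, the error term and the last term together are at most $\gamma DV^2+\delta_n$, where $\delta_n=C_\gamma(h^2+1/n)$. By Lemma 1(b), $\delta_n=o(h)$. Hence
$$(1-\gamma)Dp^2\le\Delta p+s+\delta_n.$$
Multiplying by $1-\gamma$ and using the definition of $q$ gives $(1-\gamma)p\le q(s+\delta_n)$.

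Finally, apply (F2) conditionally on $Y$:
$$\mathrm{KL}(\tilde P_h\|\tilde P_0)=\frac n2\int_0^hp\,ds\le\frac{I(h+\delta_n)}{1-\gamma}=\frac{1+o(1)}{1-\gamma}\,I(h).$$
Let $\gamma\to0$. ∎

**Proof of Lemma 6.** Write $I=I(h)$. The map $\mathbf g\mapsto\sqrt{h_1/h}\,\mathbf g+\sqrt{1-h_1/h}\,\mathbf z'$, with fresh noise $\mathbf z'$, takes $P_h$ to $P_{h_1}$ and preserves $P_0$. So we may assume $h_1=h$.

*Step 1: $P_h$ and $\tilde P_h$ are mutually contiguous.* The directions $\bar{\mathbf a},\bar{\mathbf b}$ of the two factors are uniform under both laws. Given them, the two laws of the data differ only in the pair $(\sqrt n\,\bar{\mathbf a}^\top Y\bar{\mathbf b},\langle\bar{\mathbf a},\mathbf g\rangle)$. Under $P_h$ this pair is Gaussian with identity covariance. Under $\tilde P_h$ it is shifted by the independent, tight vector
$$\sqrt n\,\big(x(\|\mathbf a\|\|\mathbf b\|-1),\ \sqrt h\,(\|\mathbf a\|-1)\big).$$
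After centering, both laws of the pair are tight, and their density ratio is bounded above and below on compact sets, uniformly in $n$. This proves the claim. It also applies to the two laws of $Y$ alone.

*Step 2: a lower bound on $\Lambda=\log(d\tilde P_h/d\tilde P_0)$.* Fix $\delta\in(0,1)$ and a large $K$. We claim there is a statistic $S$ such that $e^S$ has mean at most one under $\tilde P_0$, and $S\ge(1-\delta)I$ with high probability under $P_h$.

If $\Delta\le K\sqrt h$, use Lemma 4 with $\theta=1-\delta/2$. Otherwise take
$$S=\log\cosh\big(\nu\langle\mathbf u,\mathbf g\rangle\big)-\nu^2/2,\qquad\nu^2=nhq(0).$$
Lemmas 1(b) and 3(b) give $S=(1+o_P(1))\nu^2/2$. Lemma 1(a,c) gives $\nu^2/2\ge I/(1+D/K^2)$, which proves the claim.

By Step 1, the bound on $S$ also holds with high probability under $\tilde P_h$. Under that law $e^{S-\Lambda}$ has mean at most one. So $\Lambda\ge(1-2\delta)I$ with high probability.

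*Step 3: an upper bound on $\Lambda$.* Under $\tilde P_h$ the negative part of $\Lambda$ has mean at most one. By Lemma 5, the nonnegative variable $\Lambda_+/I$ has mean at most $1+o(1)$. By Step 2 it is at least $1-o_P(1)$. Hence $\Lambda/I\to1$ in probability.

*Step 4: change of measure.* The ratio $\ell=dP_0/d\tilde P_0$ depends only on $Y$. The event $\{\ell<e^{-\epsilon I/3}\}$ has probability at most $e^{-\epsilon I/3}$ under $P_0$, and so also under $P_h$. By Step 1 it has probability $o(1)$ under $\tilde P_h$.

Together with Step 3, this gives $d\tilde P_h/dP_0\le e^{(1+2\epsilon/3)I}$ with high probability under $\tilde P_h$. The test therefore rejects with probability at most $e^{-\epsilon I/3}+o(1)$ under $\tilde P_h$. Step 1 transfers the conclusion to $P_h$. ∎

**Proof of Lemma 7.** Write $q_0=q(0)$.

*Step 1: no direction orthogonal to $\mathbf u$ is informative.* Let $\mathbf e$ be a unit vector computed from $W$ and from extra columns of total energy $h_2=o(1)$. We claim that
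$$|\langle\mathbf e,\mathbf a\rangle|\le\sqrt{q_0}+o_P(1).\tag{11}$$
Otherwise, for some $\delta>0$ and along a subsequence, the left side exceeds $\sqrt{q_0}+2\delta$ with probability at least $\delta$. Add a column $\mathbf g_3$ of energy $h_3$, where $h_2+1/n\ll h_3\ll1$. Reject when
$$|\langle\mathbf e,\mathbf g_3\rangle|>(\sqrt{q_0}+\delta)\sqrt{nh_3}.$$
This test has power at least $\delta-o(1)$. When all the extra columns are noise, it rejects with probability at most $2e^{-(\sqrt{q_0}+\delta)^2nh_3/2}$.

All the extra columns can be generated, by an orthogonal transformation, from one column of energy $h_2+h_3$ and independent noise. Since $I(h_2+h_3)\sim q_0nh_3/2$, this contradicts Lemma 6 and proves (11).

If $\mathbf e\perp\mathbf u$, apply (11) to $(\mathbf u\pm\delta\mathbf e)/\sqrt{1+\delta^2}$. By Lemma 3(b), we get $|\langle\mathbf e,\mathbf a\rangle|\le\delta/2+o_P(1)$ for every $\delta>0$. Hence
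$$\langle\mathbf e,\mathbf a\rangle=o_P(1).\tag{12}$$

*Step 2: the orthogonal part of $\mathbf g$.* Choose the sign of $\mathbf u$ so that $\langle\mathbf u,\mathbf g_1\rangle\ge0$. Since $nh_1\to\infty$, there is a sequence $\gamma_n\to0$ such that $|\langle\mathbf u,\mathbf a\rangle-\sqrt{q_0}|\le\gamma_n$ with high probability. From now on, condition the law of $(\mathbf a,W,\mathbf g_1)$ on this event. Doing so changes probabilities by $o(1)$ and increases none by more than a factor $1+o(1)$. In particular it preserves (12).

Let $\perp$ denote projection orthogonally to $\mathbf u$. Let $Q_\nu$ be the law of $\mathbf g^\perp=\nu\mathbf a^\perp+\mathbf z^\perp$ given $(W,\mathbf g_1)$, and let $\ell_\nu=dQ_\nu/dQ_0$. By (F2),
$$\mathbb E\,\mathrm{KL}(Q_\nu\|Q_0)=\frac12\int_0^{\nu^2}\mathbb E\langle\mathbf m_s,\mathbf a\rangle\,ds,\qquad\mathbf m_s=\mathbb E\big[\mathbf a^\perp\mid W,\mathbf g_1,\sqrt s\,\mathbf a^\perp+\mathbf z^\perp\big].$$
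We have $\|\mathbf m_s\|\le1$, and (12) applies to the direction of $\mathbf m_s$ along every sequence $s\le\mu^2$. So the expected divergence is $o(\log n)$ for $\nu\le\mu$.

The function $\log\ell_\mu$ is $\mu$-Lipschitz, because its gradient is $\mu$ times a posterior mean of $\mathbf a^\perp$. Its integral against $Q_\mu$ is nonnegative. Hence
$$\begin{aligned}\mathrm{KL}(Q_{\mu/2}\|Q_\mu)&=\mathrm{KL}(Q_{\mu/2}\|Q_0)-\int\log\ell_\mu\,dQ_{\mu/2}\\&\le\mathrm{KL}(Q_{\mu/2}\|Q_0)+\mu\,d_W(Q_{\mu/2},Q_\mu).\end{aligned}$$
By (F3) and the triangle inequality through $Q_0$, the right side has mean $o(\log n)$. The negative part of a log-likelihood ratio has mean at most one. Markov's inequality thus gives $\log(\ell_{\mu/2}/\ell_\mu)\le o_P(\log n)$ when $\nu=\mu/2$.

*Step 3: the full likelihood ratio.* Let the data be drawn with $\nu=\mu/2$. Then $\langle\mathbf u,\mathbf g\rangle=\mu\sqrt{q_0}/2+o_P(\sqrt{\log n})$. Under either hypothesis $\nu\in\{\mu/2,\mu\}$, the conditional log-density of $\mathbf g$ relative to pure noise is
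$$\nu\sqrt{q_0}\,\langle\mathbf u,\mathbf g\rangle-\nu^2q_0/2+\log\ell_\nu(\mathbf g^\perp)+o_P(\log n).$$
Subtracting the two and using Step 2, the log-likelihood ratio of $\mu/2$ against $\mu$ is at most $\mu^2q_0/8+o_P(\log n)$. The test therefore rejects with probability at most $n^{-\epsilon/2}+o(1)$. ∎
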